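\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}

\title{ON COLLAPSE AND OSCILLATIONS IN A LOSS STORAGE NETWORK WITH SHARED BANDWIDTH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study an open Markovian storage network with finite capacity in which a file is coded into $n$ fragments, any $k$ of which suffice to recover it. Fragments fail independently, the most degraded file is repaired first, and space for $n$ fragments is set aside for each file. While the network is full, its admission bandwidth is lent to repair, one admission being worth $\gamma\ge1$ repairs. We show that two new regimes appear when the capacity lies between two explicit thresholds. If $\gamma>\gamma_c=(k+1)\sum_{i=k}^n1/i$, the network is bistable: it can spend an exponentially long time either in an almost lossless phase or in a collapsed phase with massive losses. When the cost is the number of fragments written ($\gamma=n$), this is the case for every $(n,k)$ except replication with two, three or four copies. If $\gamma<\gamma_c$ and an explicit function has a positive zero, the network oscillates: all fluid limits of the stationary process alternate forever between lossless periods and storms of losses. Near the upper threshold, the stationary process then converges to a periodic function with a uniform random phase.
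\end{abstract}

\section{Introduction}

A large storage system has two uses for its bandwidth: writing new files, and rebuilding what failures have erased from the old ones. This paper examines what happens when the two uses share the bandwidth and the storage space is finite.

A file is coded into $n$ fragments and can be recovered from any $k<n$ of them. The case $k=1$ is replication with $n$ copies. Fragments fail independently at rate $1$, and a file is lost when fewer than $k$ remain. Missing fragments are rebuilt one at a time, starting with the most degraded file. Space for $n$ fragments is set aside for each admitted file, so that $N$ servers with total capacity $\bar\beta N$ can hold $\beta N$ files, where $\beta=\bar\beta/n$.

While there is room, files are admitted at rate $\xi N$ and fragments are rebuilt at rate $\lambda N$. When the network is full, the admission bandwidth is lent to repair, whose rate becomes $(\lambda+\gamma\xi)N$. The parameter $\gamma\ge1$ is the cost of an admission measured in repairs. It equals $n$ if one counts fragments written. It equals $n/k$ if one counts fragments transferred and a repair downloads $k$ of them.

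The behaviour of the network for large $N$ is governed by
\begin{equation}\label{thresholds}
h=\sum_{i=k}^n\frac1i,\qquad \rho_0=\frac{\lambda+\gamma\xi}{k+1},\qquad \rho_1=\xi h+\frac{\lambda}{k+1},\qquad \gamma_c=(k+1)h .
\end{equation}
A full network has just enough bandwidth to keep $\rho_0N$ files at $k+1$ fragments. With infinite capacity, the fluid equations have an equilibrium $x^*$ with $\rho_1N$ files, at which files are lost as fast as they are admitted. One has $\rho_1<\rho_0$ exactly when $\gamma>\gamma_c$. We also need the function
\begin{equation}\label{chi}
\chi(s)=s+2k+1-\gamma k+\frac{k(k+1)}{s}\Big(1-\prod_{i=k+2}^n\frac{i}{i+s}\Big),\qquad s>-k-2,
\end{equation}
extended by continuity at $0$. Its largest zero, if it has one, is denoted by $\kappa$. Our main result is a global description of five regimes, valid for all $n$ and $k$.

In the \emph{safe regime} $\beta<\min(\rho_0,\rho_1)$, the mean lifetime of a file grows at least like a positive power of $N$. In the \emph{collapsed regime} $\beta>\max(\rho_0,\rho_1)$, the fluid limit tends to $x^*$ and the mean lifetime is bounded (Theorem~\ref{th:outer}).

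In the \emph{bistable regime} $\rho_1<\beta<\rho_0$, both phases are stable, and each lasts for a time at least exponential in $N$ (Theorem~\ref{th:bistable}). The stationary law selects the safe phase when $\beta$ is close to $\rho_1$, and the collapsed phase when $\beta$ is close to $\rho_0$ (Theorem~\ref{th:ends}). For $\gamma=n$ this regime exists for every code with $k\ge2$, and for replication with five copies or more. For example, let $(n,k)=(14,10)$, $\gamma=14$, $\lambda=0$ and $\beta=\xi/2$, so that half of the bandwidth is enough to keep all files fully protected. This network loses on average $O(N^{-3})$ files per unit of time in one phase, and at least $\xi N/2$ in the other.

In the \emph{steady regime} $\rho_0<\beta<\rho_1$, $\kappa<0$, the network is full at the fluid level and its loss rate converges to a constant (Theorem~\ref{th:steady}).

In the \emph{oscillating regime} $\rho_0<\beta<\rho_1$, $\kappa>0$, the network does not settle. Every fluid limit of the stationary process alternates forever between periods without loss and storms in which the loss rate rises above the maximal admission rate (Theorem~\ref{th:osc}). For $\beta$ close to $\rho_1$ the cycle is unique, and the stationary process converges to it with a uniform phase (Theorem~\ref{th:cycle}). This regime exists, for instance, for $(n,k)=(20,4)$ with $\gamma=n/k$.

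We do not treat the values $\beta=\rho_0$ and $\beta=\rho_1$, nor the interval $\rho_0<\beta<\rho_1$ when $\chi$ has no zero. The latter case requires $\gamma<6$ and never occurs for $\gamma=n$ (Remark~\ref{rem:examples}).

The scaling analysis of storage networks with independent failures and pooled bandwidth starts with Feuillet and Robert \cite{FR}, who treat a closed network with two copies. Sun, Feuillet and Robert \cite{SFR} allow any number of copies, with the priority rule used here. They show that losses occur on the time scale $N^{p-1}$ when the bandwidth sustains $p$ copies per file but not $p+1$. Server crashes and local bandwidth are studied in \cite{ARS}. El Kharroubi and El Masmari open the two-copy network to new files, with infinite capacity in \cite{EE1} and finite capacity in \cite{EE2}. The paper \cite{EE2} is our starting point. It distinguishes three regimes according to whether $x^*$ lies inside the state space, on its boundary, or outside. Its model is not a special case of ours, since space is there allocated copy by copy and bandwidth is not lent. Our results show that, with shared bandwidth, the regime is determined neither by the position of $x^*$ nor by the condition $\beta<\rho_0$ which protects the closed network.

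Bistability is known for loss networks with alternative routing or mobile customers \cite{GHK,AFRT}, and for servers with retries \cite{BACZ}. Periodic fluid limits are known for a closed priority network \cite{RSV} and for an overload control with thresholds \cite{PW}. We do not know of an earlier proof of either phenomenon for a network with file repair. Our proofs rest on two facts. Every storm ends at a state which is coordinatewise below $x^*$ (Lemma~\ref{lem:storm}), and from such a state the loss rate obeys a one-sided differential inequality (Lemma~\ref{lem:pos}). The first uses the classical idea of counting sign changes \cite{Karlin}. The second adapts the link between real characteristic roots and positive solutions of delay equations \cite{GL}. The passage to stationary laws follows the approach of Freidlin and Wentzell \cite{FW}.

\paragraph{Outline of the paper.} The model is defined in Section~2. Section~3 derives the fluid equations from a Skorokhod problem and proves the two facts above. The safe and collapsed regimes are the subject of Section~4. Sections~5, 6 and~7 deal with the bistable, steady and oscillating regimes.

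\section{Stochastic model}

Fix integers $1\le k<n$ and real numbers $\lambda\ge0$, $\xi>0$, $\gamma\ge1$, $\beta>0$. Put $\Lambda=\lambda+\gamma\xi$, and note that $\Lambda\ge\xi$. A file with $i$ fragments is said to be at level $i$. For $k\le i\le n$, let $X_i^N(t)$ be the number of files at level $i$. The number of files which can still be admitted is
\[
m^N(t)=\lfloor\beta N\rfloor-\sum_{i=k}^nX_i^N(t)\ge0 .
\]
With $e_k,\dots,e_n$ the unit vectors and $e_{k-1}=0$, the Markov process $(X^N(t))$ has the $Q$-matrix $Q^N$ given by
\[
x\longrightarrow x+\begin{cases}
e_n&\text{at rate }\xi N\ind{m^N>0},\\
e_{i-1}-e_i&\text{at rate }ix_i,\quad k\le i\le n,\\
e_{i+1}-e_i&\text{at rate }(\lambda+\gamma\xi\ind{m^N=0})N,\text{ if }i=\min\{j:x_j>0\}<n .
\end{cases}
\]
The state space is finite. The process is irreducible, because failures lead from any state to $0$, and admissions followed by failures lead from $0$ to any state. The words \emph{in equilibrium} refer to its stationary version indexed by $\mathbb R$. By Little's formula, the mean lifetime of a file in equilibrium is
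\[
L_N=\EE\Big(\sum_iX_i^N(0)\Big)\Big/\,\EE\big(kX_k^N(0)\big).
\]
We write $\bar X^N=X^N/N$ and $\bar m^N=m^N/N$, and $|\cdot|$ is the $\ell^1$ norm. The letters $c,C$ denote positive constants which do not depend on $N$. Estimates involving $N$ are meant for $N$ large enough.

\subsection{Stochastic differential equations}

For $k\le j<n$ define
\[
q_j(x)=\sum_{i=k}^j(j+1-i)x_i,\qquad g_j(x)=\sum_{i=k+1}^{j+1}ix_i-(j+1-k)kx_k .
\]
Thus $q_j$ is the number of repairs needed to bring all files to level $j+1$ at least, and $g_j$ is its drift due to failures. An admission leaves $q_j$ unchanged, and a repair lowers it by one unless it is zero. Therefore
\begin{equation}\label{sde}
\begin{split}
\bar m^N(t)&=\bar m^N(0)+\int_0^t(k\bar X_k^N-\xi)\,ds+M_0^N(t)+Y_0^N(t),\\
q_j(\bar X^N(t))&=q_j(\bar X^N(0))+\int_0^t(g_j(\bar X^N)-\lambda)\,ds-\gamma Y_0^N(t)+M_j^N(t)+Y_j^N(t),
\end{split}
\end{equation}
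where
\[
Y_0^N(t)=\xi\int_0^t\ind{m^N=0}\,ds,\qquad Y_j^N(t)=\int_0^t(\lambda+\gamma\xi\ind{m^N=0})\ind{q_j(X^N)=0}\,ds .
\]
The martingale $M^N$ is a compensated sum of jumps of size $O(1/N)$ occurring at total rate $O(N)$. The exponential martingale inequality gives, for all $T,\varepsilon>0$, a constant $c$ such that, from any initial state,
\begin{equation}\label{mart}
\PP\Big(\sup_{t\le T}|M^N(t)|>\varepsilon\Big)\le e^{-cN}.
\end{equation}

\section{Fluid equations and Skorokhod problem}

Let $\cS=\{x=(x_k,\dots,x_n)\ge0:\sum_ix_i\le\beta\}$. For $x\in\cS$, the free room is $m=\beta-\sum_ix_i$ and the loss rate is $\ell=kx_k$. Relations involving derivatives hold almost everywhere.

\begin{definition}\label{def:fluid}
A \emph{fluid path} is a Lipschitz function $x$ from an interval to $\cS$ for which there are measurable functions $a,b_k,\dots,b_{n-1}\ge0$ such that
\begin{enumerate}
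\item $x_i'=(i+1)x_{i+1}-ix_i+b_{i-1}-b_i$ for $k\le i\le n$, where $(n+1)x_{n+1}$ stands for $a$ and $b_{k-1}=b_n=0$;
\item $a\le\xi$, with equality when $m>0$;
\item $b_k+\dots+b_j\le\Lambda-\gamma a$ for $k\le j<n$, with equality when $q_j(x)>0$.
\end{enumerate}
A \emph{complete path} is a fluid path defined on $\mathbb R$.
\end{definition}

Here $a$ is the admission rate and $b_i$ is the repair rate at level $i$. Note that $m'=\ell-a$, so that $a=\ell$ on $\{m=0\}$.

\begin{theorem}\label{th:fluid}
From each $x\in\cS$ there starts a unique fluid path $(\Phi_t(x))_{t\ge0}$. On bounded time intervals it is a Lipschitz function of $(x,\beta)$. For all $T,\varepsilon>0$ there is $c>0$ such that, from any initial state,
\begin{equation}\label{lln}
\PP\Big(\sup_{t\le T}|\bar X^N(t)-\Phi_t(\bar X^N(0))|>\varepsilon\Big)\le e^{-cN}.
\end{equation}
The constants are uniform for $\beta$ in a compact subset of $(0,\infty)$.
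\end{theorem}

\begin{proof}
Let $\bar X^N(0)\to x$. The compensators of the admissions and of the repairs at each level, divided by $N$, are uniformly Lipschitz. So is $\bar X^N$, up to a vanishing martingale. Hence they converge jointly in distribution along a subsequence. The constraints of Definition~\ref{def:fluid} pass to the limit, since on a compact interval where the limit has $m>0$, or $q_j>0$, so does the process for large $N$. This gives existence.

A fluid path satisfies \eqref{sde} without martingales, with $Y_0'=\xi-a$ and $Y_j'=\Lambda-\gamma a-b_k-\dots-b_j$. Both for the path and for $\bar X^N$, each line of \eqref{sde} is a one-dimensional Skorokhod problem, whose solution and regulator are Lipschitz functions of the input for the uniform norm \cite[Appendix~D]{Robert}. Apply this to the first line and then to the others. Since $x$ is a linear function of $(\beta,m,q_k,\dots,q_{n-1})$, Gronwall's lemma gives
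\[
\sup_{t\le T}|\bar X^N(t)-x(t)|\le C_T\Big(|\bar X^N(0)-x(0)|+\frac1N+\sup_{t\le T}|M^N(t)|\Big).
\]
The same comparison between two fluid paths gives uniqueness and the Lipschitz property. Finally, \eqref{lln} follows from \eqref{mart}.
\end{proof}

\begin{corollary}\label{cor:complete}
Let $T,\varepsilon>0$. There is $t_0$ such that, for $t\ge t_0$, every fluid path on $\mathbb R_+$ is within $\varepsilon$ of some complete path on $[t,t+T]$. In equilibrium, $\bar X^N$ is within $\varepsilon$ of some complete path on $[0,T]$ with probability at least $1-e^{-cN}$. In particular the stationary processes are tight, and their limit points are stationary laws on complete paths.
\end{corollary}

\begin{proof}
Fluid paths are uniformly Lipschitz, and their locally uniform limits are fluid paths because $\Phi$ is continuous. So any sequence $\Phi_{t_j+\cdot}(x_j)$ with $t_j\to\infty$ has a subsequence converging to a complete path. This proves the first assertion. The second follows by applying \eqref{lln} on $[-t_0,T]$.
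\end{proof}

The complete paths obtained as limits of $x(t_j+\cdot)$, $t_j\to\infty$, are called the \emph{limit paths} of $x$.

\subsection{Equilibrium points}

Define the matrix $D$ by $(Dx)_i=(i+1)x_{i+1}-ix_i$ for $i<n$ and $(Dx)_n=-nx_n$. It is triangular with eigenvalues $-k,\dots,-n$, and $e^{Dt}$ has nonnegative entries for $t\ge0$. When $x_k>0$, all repairs go to level $k$ and
\begin{equation}\label{ode}
x'=Dx+ae_n+(\Lambda-\gamma a)(e_{k+1}-e_k).
\end{equation}
For a constant $a\in[0,\xi]$, the right-hand side vanishes at the point
\[
x^{[a]}=\sum_{i=k}^n\frac ai\,e_i+\frac{\Lambda-\gamma a}{k+1}\,e_{k+1},\qquad\text{of total mass}\quad\rho(a)=ah+\frac{\Lambda-\gamma a}{k+1}.
\]
The function $\rho$ is affine, with $\rho(0)=\rho_0$ and $\rho(\xi)=\rho_1$. We put $x^0=x^{[0]}$ and $x^*=x^{[\xi]}$; these points need not belong to $\cS$. When $\beta$ is strictly between $\rho_0$ and $\rho_1$, let $a^e\in(0,\xi)$ solve $\rho(a^e)=\beta$. Then $x^e=x^{[a^e]}$ is a constant fluid path. When $\beta>\rho_1$, the point $x^*$ is an asymptotically stable equilibrium, since $(x-x^*)'=D(x-x^*)$ near it.

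Let $W=\sum_i(1/k+\dots+1/i)x_i$. This is the total expected residual life of the files in the absence of repair, and $0\le W\le h\beta$. Along a fluid path,
\begin{equation}\label{W}
W'=-\sum_ix_i+ah+\sum_i\frac{b_i}{i+1}\le\rho(a)-\beta+m,\quad\text{with equality when }x_k>0 .
\end{equation}

\subsection{Calm periods and storms}

A \emph{calm} is a maximal time interval spent in the set
\[
\cH=\{x\in\cS:m=0,\ x_k=0\},
\]
where the network is full and loses nothing. A \emph{storm} is a connected component of $\{t:m(t)>0\}$. We shall see that calms and storms end, respectively, in
\[
\Sigma_0=\{x\in\cH:x_{k+1}=\rho_0\},\qquad\Sigma_1=\{x\in\cS:m=0,\ x\le x^*\}.
\]
Note that $x\ge x^0$ on $\Sigma_0$. The function $V=x_k+(\Lambda/\xi)m$ is equivalent on $\cS$ to the distance to $\cH$.

\begin{lemma}\label{lem:calm}
(a) If $\beta<\rho_0$, there are $r,c>0$, locally uniform in $\beta$, such that $V'\le-c$ on $\{0<V\le r\}$. Thus $\cH$ is absorbing, and absorbs a neighbourhood of itself in bounded time.

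(b) If $\beta>\rho_0$, a path at a point of $\cH$ with $x_{k+1}\le\rho_0$ stays in $\cH$ until it reaches $\Sigma_0$. This takes a time at most $h\beta/(\beta-\rho_0)$. The condition $x_{k+1}\le\rho_0$ is automatic, except at the initial time of the path.
\end{lemma}

\begin{proof}
On $\{V>0\}$ we have $b_k+(\Lambda/\xi)a\ge\Lambda$, because either $a=\xi$ or $b_k=\Lambda-\gamma a$. Hence
\[
V'\le(k+1)(x_{k+1}-\rho_0)+(k\Lambda/\xi)V\quad\text{on }\{V>0\}.
\]
This proves (a), and shows that a path cannot leave $\cH$ while $x_{k+1}<\rho_0$. In $\cH$ we have $a=0$, so \eqref{W} gives the bound on the time. Finally $x_k'\ge(k+1)(x_{k+1}-\rho_0)-\ell$. If $x_k=0$ and $x_{k+1}>\rho_0$ at some time, $x_k$ would therefore be negative just before.
\end{proof}

A fluid path is called \emph{regular} if it is complete, or if it starts at time $0$ from a state with $m=0$ and $ix_i\le\xi$ for all $i\ne k+1$. Paths starting from $\Sigma_1$ are regular.

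\begin{lemma}\label{lem:storm}
Let $(\tau,\tau')$ be a storm of a regular path.

(a) During the storm $x_k>0$, so that $(x-x^*)'=D(x-x^*)$. If $\tau=-\infty$, then $x\equiv x^*$. If $\beta<\rho_1$, then $\tau'-\tau$ is bounded by a constant.

(b) At any time of the storm when $\ell<\xi$, one has $x\le x^*$.

(c) If $\tau'<\infty$, then $x(\tau')\in\Sigma_1$, $\ell(\tau')<\xi$ and $\beta<\rho_1$.
\end{lemma}

\begin{proof}
(a) In the storm, as long as $x_k>0$, the vector $z=x-\lambda e_{k+1}/(k+1)$ solves $z'=Dz+\xi e_n$. Suppose that at some time $s\in[\tau,\tau')$
\begin{equation}\label{start}
x_k(s)>0\quad\text{and}\quad(k+1)x_{k+1}(s)\ge\lambda .
\end{equation}
Then $z$ stays nonnegative and $x_k'\ge-kx_k$, so $x_k>0$ on $[s,\tau')$.

Let $\tau$ be finite. Then $m(\tau)=0$ and $\ell(\tau)\le\xi$. This is assumed if $\tau$ is the initial time, and otherwise follows from $m'\ge\ell-\xi$ and $m\ge0$. Since $m'=\ell-\xi$ and $m>0$ just after $\tau$, necessarily $\ell(\tau)=\xi$ and $\ell'(\tau+)\ge0$. By \eqref{ode}, this means
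\begin{equation}\label{entry}
x_k(\tau)=x^*_k,\qquad x_{k+1}(\tau)\ge x^*_{k+1}.
\end{equation}
So \eqref{start} holds at $s=\tau$.

Let $\tau=-\infty$. If \eqref{start} failed on a negative half-line, we would have $x_k'\le-kx_k$ there. As $x_k$ is bounded, this forces $x_k=0$, hence $m'=-\xi$ on the half-line, which is impossible. So $x_k>0$ throughout the storm. A solution of $d'=Dd$ which is bounded on a negative half-line is zero, so $x\equiv x^*$.

The last assertion of (a) follows from $m(t)\le\beta-\rho_1+Ce^{-k(t-\tau)}$.

(b) Let $(Z_i)$ be the property ``$x_j\le x_j^*$ for all $j\ge i$''. We first prove, for $i=n,n-1,\dots,k+2$, that
\begin{equation}\label{sign}
\text{at any time $t$ with }q_{i-1}(x(t))>0,\text{ either }x_i\ge x_i^*\text{ or }(Z_i)\text{ holds.}
\end{equation}
This is trivial for $i=n$. Let $i<n$, and let $(s,t]$ be the maximal interval ending at $t$ on which $q_{i-1}>0$. On this interval $b_j=0$ for $j\ge i$. The levels above $i$ thus evolve only by failures and by the input $a\le\xi$, and $(Z_{i+1})$, once true, remains true until $t$. If $(Z_{i+1})$ holds at $t$, so does \eqref{sign}.

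Otherwise $(Z_{i+1})$ fails on the closure of $(s,t]$. In particular $s$ is not the initial time of the path. By induction $x_{i+1}\ge x^*_{i+1}$ on $(s,t]$, hence $x_i'\ge\xi-ix_i$ there. This gives $x_i(t)\ge\xi/i=x_i^*$ if $s=-\infty$ or if $ix_i(s)\ge\xi$. Now, if $s$ is finite, the levels below $i$ are empty at time $s$. Then $m(s)=0$ by (a), and $m$ stays at $0$ just after $s$ because $\ell$ is small. Consequently
\[
q_{i-1}'=g_{i-1}(x)-\Lambda+\gamma\ell\longrightarrow ix_i(s)-\Lambda\quad\text{as time decreases to }s.
\]
Since $q_{i-1}$ becomes positive after $s$, we get $ix_i(s)\ge\Lambda\ge\xi$. This proves \eqref{sign}.

We may assume that $\tau$ is finite. By (a), the alternative in \eqref{sign} holds throughout the storm for all $i\ge k+2$, and trivially for $i=n$. It extends to $i=k+1$, and then to $i=k$, by the same step with $s=\tau$. Indeed $d=x-x^*$ solves $d'=Dd$, so $(Z_{i+1})$ persists. If it fails at $t$, then $d_{i+1}\ge0$ and $d_i'\ge-id_i$ on $(\tau,t]$, while $d_i(\tau)\ge0$ by \eqref{entry}. The case $i=k$ is (b).

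(c) If the storm ends, then $m'<0$ at one of its times. At that time $d\le0$ and $d_k<0$ by (b), and both inequalities persist up to $\tau'$. Summing the coordinates at $\tau'$ gives $\beta<\rho_1$.
\end{proof}

\subsection{The saturated dynamics}

Outside calms and storms, $m=0$ and $x_k>0$, and we call the path \emph{saturated}. It then solves \eqref{ode} with $a=\ell$. For any constant $a_0$, the vector $d=\pm(x-x^{[a_0]})$ satisfies
\begin{equation}\label{lin}
d'=Ad,\qquad Ad=Dd+kd_k\,(e_n+\gamma e_k-\gamma e_{k+1}),
\end{equation}
and $\sum_id_i$ is constant. Conversely, a solution of \eqref{ode} with $a=\ell$, started in $\cS\cap\{m=0\}$, satisfies Definition~\ref{def:fluid} as long as $0\le\ell\le\xi$. It is therefore the fluid path. If $\ell$ reaches $\xi$ with positive slope, a storm begins at once, because the solution of \eqref{ode} with $a=\xi$ from that point has $m>0$ for a short time.

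Put $K=k(k+1)$ and $B=\gamma k-2k-1$. Let $\zeta$ be a sum of independent exponential variables with rates $k+2,\dots,n$ (so $\zeta=0$ if $n=k+1$), and let $G(t)=\PP(\zeta>t)$. For complex $s$ with $\operatorname{Re}s>-k-2$, the function \eqref{chi} can be written
\[
\chi(s)=s-B+K\int_0^\infty e^{-st}G(t)\,dt,\qquad\text{and}\qquad\chi(0)=k(\gamma_c-\gamma).
\]
In the next two lemmas we assume that $\kappa$ exists.

\begin{lemma}\label{lem:pos}
Let $d$ solve \eqref{lin}, with $d_i(0)\ge0$ for $i\ne k+1$ and $d_k(0)+d_{k+1}(0)\ge0$. Put $u=kd_k$ and $\sigma=\sum_id_i$. Then
\begin{equation}\label{growth}
u'(t)\ge\kappa u(t)+K\sigma\,\PP(\zeta\le t),\qquad t\ge0 .
\end{equation}
If $u(0)=0$, then $u$ is moreover nondecreasing.
\end{lemma}

\begin{proof}
Let $S=\sum_{i\ge k+2}d_i$. Eliminating $d_{k+1}=\sigma-d_k-S$ gives $u'=Bu+K(\sigma-S)$. The levels $i\ge k+2$ form a chain of exponential stages fed by $u$, so $S=S_0+G*u$, where $S_0(t)$ is what remains of their initial mass. The function $S_0$ is nonincreasing, and $S_0\le S(0)G\le\sigma G$. Thus
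\[
u'=Bu-KG*u+f,
\]
where $f=K(\sigma-S_0)$ is nondecreasing and $f(t)\ge K\sigma\PP(\zeta\le t)$.

Let $\varphi(t)=K\int_0^\infty e^{-\kappa s}G(t+s)\,ds\ge0$. Then $\varphi'=\kappa\varphi-KG$, and $\varphi(0)=B-\kappa$ because $\chi(\kappa)=0$. The function $z=u-\varphi*u$ therefore satisfies
\[
z'=u'-\varphi(0)u-\varphi'*u=\kappa z+f,\qquad z(0)=u(0)\ge0 .
\]
Solving the renewal equation gives $u=z+\psi*z$, with $\psi=\sum_{j\ge1}\varphi^{*j}\ge0$. Hence
\[
u'-\kappa u=f+\psi*f+u(0)\psi\ge f .
\]
If $u(0)=0$, then $z(t)=\int_0^te^{\kappa s}f(t-s)\,ds$ is nonnegative and nondecreasing, and so is $u$.
\end{proof}

\begin{lemma}\label{lem:spec}
The eigenvalues of $A$ on the hyperplane $\{\sum_id_i=0\}$ have real part at most $\kappa$. If $\gamma\ne\gamma_c$, none of them lies on the imaginary axis.
\end{lemma}

\begin{proof}
The $k$th coordinate of $k(s-D)^{-1}e_i$ is $\prod_{j=k}^ij/(j+s)$. Since $A-D$ has rank one, it follows that
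\[
\det(s-A)=\prod_{i=k}^n(s+i)\Big[1-\prod_{i=k}^n\frac i{i+s}-\frac{\gamma ks}{(s+k)(s+k+1)}\Big]=s\,\chi(s)\prod_{i=k+2}^n(s+i).
\]
The factor $s$ corresponds to the conserved sum. So the eigenvalues on the hyperplane with real part above $-k-2$ are the zeros of $\chi$.

Since $\chi(s)\to\infty$ as $s\to\infty$, we have $\chi'(\kappa)\ge0$, that is, $K\int te^{-\kappa t}G(t)\,dt\le1$. If $\operatorname{Re}s>\kappa$, then $|e^{-st}-e^{-\kappa t}|<|s-\kappa|te^{-\kappa t}$ for $t>0$. Hence $|\chi(s)-(s-\kappa)|<|s-\kappa|$ and $\chi(s)\neq0$.

If $\gamma\ne\gamma_c$, then $\chi(0)\neq0$. It remains to exclude a zero $\mathrm i\omega\ne0$ when $\kappa>0$. From $s\chi(s)=s^2-Bs+K\EE(1-e^{-s\zeta})$ we would get
\[
K\EE(1-\cos\omega\zeta)=\omega^2,\quad K\EE\sin\omega\zeta=B\omega,\quad K\EE(1-e^{-\kappa\zeta})=B\kappa-\kappa^2 .
\]
Then $\EE\,w(\zeta)=0$ for $w(t)=1-e^{-\kappa t}-(\kappa/\omega)\sin\omega t+(\kappa/\omega)^2(1-\cos\omega t)$. But $w(0)=0$ and $w'+\kappa w=\kappa(1+\kappa^2/\omega^2)(1-\cos\omega t)$, so $w>0$ on $(0,\infty)$. Thus $\zeta=0$ almost surely, and $\omega=0$, a contradiction.
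\end{proof}

\begin{remark}\label{rem:examples}
If $\gamma>\gamma_c$, then $\chi(0)<0$ and $\kappa>0$. If $\gamma\ge(1+\sqrt{1+1/k})^2$, in particular if $\gamma\ge6$, then $\chi(\sqrt K)<2\sqrt K-B\le0$, and again $\kappa>0$. This applies to $(n,k,\gamma)=(20,4,5)$, for which $\gamma<\gamma_c\approx8.82$.

Let $\gamma=n$. For $k\ge2$ we have $\gamma_c\le n-k+1+1/k<\gamma$. For $k=1$, we have $\gamma>\gamma_c$ exactly when $n\ge5$. For $k=1$ and $n=2,3,4$, the function $\chi(s)$ equals, respectively,
\[
s+1,\qquad\frac{(s+1)(s+2)}{s+3},\qquad\frac{(s+1)(s^2+5s+2)}{(s+3)(s+4)},
\]
so that $\kappa<0$. Hence, for $\gamma=n$, the following sections cover all $(n,k)$ and all $\beta\notin\{\rho_0,\rho_1\}$.
\end{remark}

\section{The safe and the collapsed regimes}

When $\beta<\rho_0$, let $p$ be the largest integer with $p\le n$ and $p\beta<\Lambda$. Then $p\ge k+1$. The next lemma bounds the loss rate near $\cH$. For $k=1$ its exponent is the one found in \cite{SFR} for the closed network.

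\begin{lemma}\label{lem:life}
Let $\beta<\rho_0$. There is $\varepsilon_0>0$ with the following property. Let $c>0$, and let $\nu_N$ be the law of $X^N$ at an independent uniform time of $[0,e^{cN}]$, for some initial law. If $\nu_N(X_k>\varepsilon_0N)\le e^{-cN}$, then $\EE_{\nu_N}X_k=O(N^{k+1-p})$.
\end{lemma}

\begin{proof}
Fix $k\le j<p$ and let $Z=q_j(X^N)+(\Lambda/\xi)m^N$. This process has bounded jumps, and $X_j\le Z\le CN$. On $\{Z>0\}$ its drift is at most $(p\beta-\Lambda)N+(k\Lambda/\xi)X_k$. For a suitable $\varepsilon_0$, this is at most $-(\Lambda-p\beta)N/2$ when $X_k\le\varepsilon_0N$. On $\{Z=0\}$, the only jump which changes $Z$ has rate $(j+1)X_{j+1}$. Choose $\vartheta>0$ small, and in particular such that $\vartheta Z\le cN/2$. A second-order expansion gives, for some $c_1>0$,
\[
Q^Ne^{\vartheta Z}\le-c_1NX_j+CX_{j+1}+CNe^{cN/2}\ind{X_k>\varepsilon_0N}.
\]
By Dynkin's formula, $\EE_{\nu_N}Q^Ne^{\vartheta Z}\ge-e^{-cN/2}$. Hence
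\[
\EE_{\nu_N}X_j\le\frac CN\,\EE_{\nu_N}X_{j+1}+Ce^{-cN/2}.
\]
Iterate this inequality, starting from $X_p\le\beta N$.
\end{proof}

\begin{theorem}\label{th:outer}
(a) If $\beta<\min(\rho_0,\rho_1)$, all fluid paths are absorbed in $\cH$ within a bounded time, and $L_N\ge cN^{p-k}$.

(b) If $\beta>\max(\rho_0,\rho_1)$, all fluid paths converge to $x^*$. In equilibrium $\bar X^N(0)\to x^*$ in probability, and $L_N\to\rho_1/\xi$.
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:storm}(a), a complete path has $x_k>0$ whenever it is outside $\cH$. Then $W'\ge\min(\rho_0,\rho_1)-\beta>0$ by \eqref{W}. As $W$ is bounded, the path meets $\cH$ at arbitrarily negative times. By Lemma~\ref{lem:calm}(a) it lies in $\cH$. Corollary~\ref{cor:complete} and Lemma~\ref{lem:calm}(a) now give the first claim. The corollary also shows that Lemma~\ref{lem:life} applies to the stationary law, and that the mean number of files is equivalent to $\beta N$.

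(b) On $\{m=0\}$ we have $W'\le\max(\rho_0,\rho_1)-\beta<0$. So a complete path is in a storm at arbitrarily negative times. By Lemma~\ref{lem:storm}(c) storms do not end, and by Lemma~\ref{lem:storm}(a) the path is the constant $x^*$. Corollary~\ref{cor:complete} and bounded convergence complete the proof.
\end{proof}

\section{The bistable regime}

The standing assumption of this section is
\begin{equation}\label{cond:bi}
\rho_1<\beta<\rho_0 .
\end{equation}
It implies $\gamma>\gamma_c$ and $\kappa>0$.

\begin{theorem}\label{th:bistable}
Assume \eqref{cond:bi}.

(a) Both $\cH$ and $x^*$ are asymptotically stable. Every fluid path is absorbed in $\cH$, or converges to $x^*$, or converges to the unstable equilibrium $x^e$.

(b) Let $\mathcal K=\cH$ or $\mathcal K=\{x^*\}$. For every small $\varepsilon>0$ there are $r,c>0$ such that, if $\bar X^N(0)$ is within $r$ of $\mathcal K$, then
\[
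\PP\big(\operatorname{dist}(\bar X^N(t),\mathcal K)\le\varepsilon\text{ for all }t\le e^{cN}\big)\ge1-e^{-cN}.
\]
On $[0,e^{cN}]$, the mean number of files lost per unit of time is $O(N^{k+1-p})$ in the first case, and at least $\xi N/2$ in the second.
\end{theorem}

\begin{proof}
(a) Stability was shown in Section~3, and $x^e$ is unstable because $\kappa>0$. A complete path which meets $\cH$ stays there. One which has a storm converges to $x^*$, by Lemma~\ref{lem:storm}. Any other complete path is always saturated. Then $x-x^e$ is a bounded solution of \eqref{lin} on $\mathbb R$ with zero sum, and it vanishes by Lemma~\ref{lem:spec}. Now consider any fluid path. If it has an accumulation point in $\cH\cup\{x^*\}$, stability gives one of the first two cases. If not, all its limit paths equal $x^e$.

(b) Choose $r<\varepsilon$ and $T$ so that fluid paths starting within $r$ of $\mathcal K$ stay within $\varepsilon/2$ of it, and are within $r/2$ of it at time $T$. Apply \eqref{lln} with accuracy $r/2$ on successive intervals of length $T$, and take a union bound. The loss rates follow from Lemma~\ref{lem:life} and from $kx_k^*=\xi$.
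\end{proof}

\subsection{The phase selected in equilibrium}

The following lemma does not use \eqref{cond:bi}. It will serve again in Section~7.

\begin{lemma}\label{lem:select}
(a) Let $U\subset\cS$ and $T,c>0$. In equilibrium, let $E_j$ be the event that $\bar X^N$ visits $U$ during $[jT,(j+1)T]$. Suppose that $\PP(E_0\setminus E_1)\le e^{-cN}$. Suppose also that, for a fixed integer $J$ and from every state, $\bar X^N$ visits $U$ by time $JT$ with probability at least $e^{-cN/2}$. Then $\PP(E_0)\ge1-Je^{-cN/2}$.

(b) For all $c,c_1>0$ there is $\eta_0>0$ with the following property. Any prescribed sequence of at most $\eta_0N$ jumps, each of rate at least $c_1N$ in the state where it is made, is performed within a unit of time with probability at least $e^{-cN}$.
\end{lemma}

\begin{proof}
(a) By the Markov property at time $T$ and by stationarity,
\[
(1-\PP(E_0))e^{-cN/2}\le\PP\big((E_1\cup\dots\cup E_J)\setminus E_0\big)\le J\,\PP(E_1\setminus E_0)=J\,\PP(E_0\setminus E_1).
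\]
(b) The total jump rate is at most $CN$, so the sequence has probability at least $(c_1/C)^{\eta_0N}$. Given the sequence, its mean duration is at most $\eta_0/c_1$. Take $\eta_0$ small and use Markov's inequality.
\end{proof}

\begin{theorem}\label{th:ends}
Let $\gamma>\gamma_c$. There is $\varepsilon_1>0$, depending on $(n,k,\lambda,\xi,\gamma)$, such that in equilibrium:

(a) if $\rho_0-\varepsilon_1<\beta<\rho_0$, then $\bar X^N(0)\to x^*$ in probability and $L_N\to\rho_1/\xi$;

(b) if $\rho_1<\beta<\rho_1+\varepsilon_1$, then $\operatorname{dist}(\bar X^N(0),\cH)\to0$ in probability and $L_N\ge cN^{p-k}$.
\end{theorem}

\begin{proof}
(a) Let $U$ be the ball of small radius $r$ around $x^*$, and let $T$ be such that $\Phi_T(U)$ lies in the ball of radius $r/2$. By \eqref{lln} and the strong Markov property, $\PP(E_0\setminus E_1)\le e^{-cN}$. Here $r$, $T$ and $c$ do not depend on $\beta$ near $\rho_0$.

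Near $x^0$, failures at level $k+1$ have a rate of order $N$. By Lemma~\ref{lem:select}(b) there is a small $\eta>0$, also independent of $\beta$, such that $\bar X^N$ can be displaced there by $\eta(e_k-e_{k+1})+O(1/N)$ with probability at least $e^{-cN/4}$.

Consider first $\beta=\rho_0$ and the regular path from $x^\eta=x^0+\eta(e_k-e_{k+1})$. Lemma~\ref{lem:pos} with $d=x-x^0$ gives $\ell'\ge\kappa\ell$. So $\ell$ reaches $\xi$ with positive slope, and a storm begins. By Lemma~\ref{lem:storm} it never ends, and the path converges to $x^*$. By continuity in $(x,\beta)$, there is a small $r'>0$ such that, for $\beta$ near $\rho_0$, all paths starting within $2r'$ of $x^\eta$ are within $r/2$ of $x^*$ at some fixed time.

Next, $x^e\to x^0$ as $\beta\uparrow\rho_0$. Along a path in $\cH$ we have $(\sum_iix_i)'\le\Lambda-\sum_iix_i$, and therefore
\[
\limsup_{t\to\infty}\sum_{i\ge k+2}x_i(t)\le\Lambda-(k+1)\beta=(k+1)(\rho_0-\beta).
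\]
So, for $\beta<\rho_0$ close enough to $\rho_0$, Theorem~\ref{th:bistable}(a) shows that every fluid path enters the open ball of radius $r/2$ around $x^*$, or that of radius $r'$ around $x^0$. By compactness it does so within a bounded time. Using \eqref{lln} before and after the displacement, we see that from every state $U$ is visited within a bounded time with probability at least $e^{-cN/2}$.

By Lemma~\ref{lem:select}(a), $E_0$ fails with exponentially small probability. Since $x^*$ attracts $U$ uniformly, \eqref{lln} shows that the stationary law gives exponentially small mass to the complement of any neighbourhood of $x^*$. This proves (a).

(b) Repeat the argument with $U=\{V\le r\}$, where $r$ is given by Lemma~\ref{lem:calm}(a) uniformly for $\beta$ near $\rho_1$. Three points change. First, $x^e\to x^*$ as $\beta\downarrow\rho_1$, so every fluid path is absorbed in $\cH$ or comes within $r'$ of $x^*$. Second, the displacement is $\eta(e_{k+1}-e_k)$. It is obtained by repeating $\lfloor\eta N\rfloor$ times a loss, an admission, and failures at levels $n,\dots,k+2$. All these jumps have rates of order $N$ near $x^*$. Third, for $\beta=\rho_1$, the path from $x^*+\eta(e_{k+1}-e_k)$ reaches $\cH$, because Lemma~\ref{lem:pos} with $d=x^*-x$ gives $\xi-\ell\ge k\eta e^{\kappa t}$ until $\ell=0$.

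The stationary law thus gives exponentially small mass to the complement of any neighbourhood of $\cH$, and Lemma~\ref{lem:life} applies.
\end{proof}

\section{The steady regime}

We now suppose that $\kappa$ exists and that
\begin{equation}\label{cond:steady}
\rho_0<\beta<\rho_1,\qquad\kappa<0 .
\end{equation}

\begin{theorem}\label{th:steady}
Under \eqref{cond:steady}, all fluid paths converge to $x^e$. In equilibrium $\bar X^N(0)\to x^e$ in probability, and $L_N\to\beta/a^e$.
\end{theorem}

\begin{proof}
Consider a complete path. If it meets $\cH$, it reaches $\Sigma_0$ in bounded time. From there, Lemma~\ref{lem:pos} with $d=x-x^0$ shows that the solution of \eqref{lin} has $\ell$ positive and nondecreasing. By Lemma~\ref{lem:spec}, $\ell$ tends to $a^e<\xi$. So the path is saturated forever after.

If the path has a storm, the storm has bounded length and ends in $\Sigma_1$. From there, Lemma~\ref{lem:pos} with $d=x^*-x$ gives $\ell<\xi$ until the path meets $\cH$, if it ever does.

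The path therefore has at most one storm and one calm, both bounded, and it is saturated on a negative half-line. Being bounded, it equals $x^e$ there by Lemma~\ref{lem:spec}, and hence everywhere. We conclude with Corollary~\ref{cor:complete}.
\end{proof}

\section{The oscillating regime}

In this last section $\kappa$ exists and
\begin{equation}\label{cond:osc}
\rho_0<\beta<\rho_1,\qquad\kappa>0 .
\end{equation}
Then $\gamma<\gamma_c$. Also $B\ge\kappa>0$, so that $\gamma>2$.

A \emph{cycle} is a piece of fluid path made of four consecutive phases:
\begin{enumerate}
\item a \emph{decline}, in which $m=0$ and $\ell$ decreases strictly to $0$;
\item a calm of positive length, in which $\ell=0$;
\item a \emph{rise}, in which $m=0$ and $\ell$ increases strictly from $0$ to $\xi$;
\item a storm, at the beginning of which $\ell$ exceeds $\xi$.
\end{enumerate}
The decline is empty if the path starts in $\cH$. A complete path is \emph{cycling} if it is a two-sided infinite succession of cycles.

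\subsection{Fluid limits}

\begin{proposition}\label{prop:return}
Under \eqref{cond:osc}, the path from any $x\in\Sigma_1$ performs a cycle which ends at a point $\Pi(x)\in\Sigma_1$. Uniformly in $x$, the length of the cycle is bounded above and the length of its calm is bounded away from $0$. The map $\Pi$ is continuous, and there is a periodic cycling path.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:pos} to $d=x^*-x$, with $u=\xi-\ell$ and $\sigma=\rho_1-\beta>0$. It shows that $\ell$ decreases strictly and reaches $0$ in bounded time, with slope at most $-\kappa\xi$. By \eqref{ode} this slope equals $K(x_{k+1}-\rho_0)$. So the path enters $\cH$ with $x_{k+1}\le\rho_0-\kappa\xi/K$. By Lemma~\ref{lem:calm}(b) it stays there until it reaches $\Sigma_0$. This takes a bounded time, which is also bounded away from $0$ since fluid paths are uniformly Lipschitz.

From $\Sigma_0$, apply Lemma~\ref{lem:pos} to $d=x-x^0$, with $u=\ell$ and $\sigma=\beta-\rho_0>0$. Then $\ell$ increases strictly and reaches $\xi$ in bounded time, with slope at least $\kappa\xi$. A storm $(\tau,\tau')$ begins. By Lemma~\ref{lem:storm} it ends in $\Sigma_1$ in bounded time, with $m'(\tau'-)<0$.

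Let $\tilde x\to x$ in $\Sigma_1$, so that the paths converge uniformly on bounded intervals. For small $\eta>0$, the function $\ell$ is nonincreasing and then nondecreasing on $[0,\tau+\eta]$. Hence, for $\tilde x$ close to $x$, the loss rate $\tilde\ell$ cannot climb twice from $0$ to $\xi$ in this interval. As $\tilde m(\tau+\eta)>0$, the path from $\tilde x$ is in its first storm at time $\tau+\eta$. From then on both paths solve the same linear equation, and $m$ reaches $0$ transversally. So $\Pi(\tilde x)\to\Pi(x)$.

The set $\Sigma_1$ is compact and convex, and it contains $(\beta/\rho_1)x^*$. Brouwer's theorem gives a fixed point of $\Pi$.
\end{proof}

\begin{theorem}\label{th:osc}
Assume \eqref{cond:osc}.

(a) Either a fluid path converges to the unstable equilibrium $x^e$, or all its limit paths are cycling.

(b) In equilibrium, every limit in distribution of $(\bar X^N(t))_{t\in\mathbb R}$ along a subsequence is almost surely a cycling path. The sequence $(L_N)$ is bounded.
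\end{theorem}

\begin{proof}
Since $\gamma>1$, we have $x^e_{k+1}>x^*_{k+1}$, so $x^e\notin\Sigma_1$. Choose $\delta>0$ such that the closed ball of radius $4\delta$ around $x^e$ misses $\Sigma_1$, and such that $x_k$, $x_{k+1}$ and $\xi-\ell$ are positive on it.

Let $x$ be a complete path with $|x(0)-x^e|\ge\delta$. By Lemma~\ref{lem:spec}, a solution of \eqref{lin} with zero sum and $|d(0)|\ge\delta$ leaves any given bounded set within a bounded time, forwards or backwards. So $x$ is in a calm or a storm at some time of a fixed interval around $0$. As in the proof of Proposition~\ref{prop:return}, it then reaches $\Sigma_1$ in bounded time and performs cycles forever after. There is thus a constant $T$ such that $x$ meets $\Sigma_1$ in every interval $[t,t+T]$, $t\ge0$.

Let $U=\{x\in\cS:|x-x^e|\ge2\delta\}$. The above has two consequences.
\begin{enumerate}
\item[(i)] A complete path which visits $U$ at arbitrarily negative times is cycling.
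\item[(ii)] If an $\cS$-valued function is within $\delta$ of a complete path on $[jT,(j+2)T]$ and visits $U$ in the first half of this interval, then it visits $U$ in the second half.
\end{enumerate}

(a) By (ii) and Corollary~\ref{cor:complete}, a fluid path visits $U$ during $[jT,(j+1)T]$ either for all large $j$, or for no large $j$. In the first case its limit paths are cycling, by (i). In the second case they never meet $\Sigma_1$. They are then always saturated, and equal $x^e$ by Lemma~\ref{lem:spec}.

(b) By (ii) and Corollary~\ref{cor:complete}, $\PP(E_0\setminus E_1)\le e^{-cN}$ in the notation of Lemma~\ref{lem:select}. Choose $\eta<\delta/4$ such that, within distance $7\delta/2$ of $x^e$, failures at level $k+1$ displace $\bar X^N$ by $\eta(e_k-e_{k+1})+O(1/N)$ with probability at least $e^{-cN/4}$. Choose $t_2$ with $\eta e^{\kappa t_2}>6\delta$.

Let $\mathcal B$ be the ball of radius $3\delta$ around $x^e$. Since $\xi-\ell$ is bounded away from $0$ on $\mathcal B$, there is $t_1$ such that a fluid path staying in $\mathcal B$ is saturated from time $t_1$ on. Start the process anywhere, and let $x$ be the fluid path from the same point. If $x$ is outside $\mathcal B$ at some time before $t_1+t_2$, then by \eqref{lln} the process visits $U$ by that time with probability close to $1$.

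Otherwise, let $\tilde x$ be the path from $x(t_1)+\eta(e_k-e_{k+1})$. For $t\le t_2$, as long as $\tilde x$ stays in $\mathcal B$, the difference $\tilde x(t)-x(t_1+t)$ solves \eqref{lin}. By Lemma~\ref{lem:pos} its $k$th coordinate is at least $\eta e^{\kappa t}$. So $\tilde x$ leaves $\mathcal B$ by time $t_2$. Using \eqref{lln} before and after the displacement, we see that the process visits $U$ by time $t_1+1+t_2$ with probability at least $e^{-cN/2}$.

Lemma~\ref{lem:select}(a) gives $\PP(E_j)\to1$ for every $j\in\mathbb Z$. As $U$ is closed, any limit process is a complete path which visits $U$ in every interval $[jT,(j+1)T]$. By (i) it is cycling. Being stationary, it has a positive mean loss rate. This holds along every convergent subsequence, so $(L_N)$ is bounded.
\end{proof}

\subsection{Convergence to a periodic function}

\begin{theorem}\label{th:cycle}
Let $\gamma<\gamma_c$ and $\kappa>0$. There is $\varepsilon_1>0$, depending on $(n,k,\lambda,\xi,\gamma)$, such that the following holds for $\rho_1-\varepsilon_1<\beta<\rho_1$. Up to time shifts there is only one cycling path $x^{\mathrm{per}}$, and it is periodic. In equilibrium, for the convergence in distribution,
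\[
\lim_{N\to\infty}(\bar X^N(t))_{t\in\mathbb R}=(x^{\mathrm{per}}(t+\Theta))_{t\in\mathbb R},
\]
where $\Theta$ is uniformly distributed over a period.
\end{theorem}

\begin{proof}
Let $\varepsilon=\rho_1-\beta$ be small. In this proof the constants do not depend on $\varepsilon$ or on $x$. We show that $\Pi$ is a contraction. Fix $x\in\Sigma_1$, and let $\tilde x\in\Sigma_1$ be sufficiently close to $x$.

\emph{The beginning of the decline.} Let $t_1$ be the first time at which $\ell=\xi/2$. Inequality \eqref{growth} with $\sigma=\varepsilon$ gives $e^{\kappa t_1}\le C/\varepsilon$. Up to time $t_1$ the difference of the two paths solves \eqref{lin} and has zero sum. By Lemma~\ref{lem:spec},
\begin{equation}\label{expand}
|\tilde x(t_1)-x(t_1)|\le C(1+t_1)^ne^{\kappa t_1}|\tilde x-x|\le C\varepsilon^{-1}|\log\varepsilon|^n\,|\tilde x-x| .
\end{equation}

\emph{The middle of the cycle.} The rest of the decline lasts at most $(\log2)/\kappa$. The calm and the rise last at most $C$, because $\beta-\rho_0$ is bounded away from $0$. At the beginning $\tau$ of the storm, $m=m'=0$ and $m''\ge\kappa\xi$, and $m'''$ is bounded during the storm. So $m$ reaches a height $m_0>0$ which does not depend on $\varepsilon$. Since $m(t)\le Ce^{-k(t-\tau)}$, it falls back to $m_0/2$ by time $\tau+C$. By the mean value theorem, there is a time $t_2\le t_1+C$ in the storm with $\xi-\ell(t_2)\ge c$. By Lemma~\ref{lem:storm}(b), the vector $d=x^*-x(t_2)$ satisfies $d\ge0$ and $d_k\ge c/k$. By Theorem~\ref{th:fluid}, the bound \eqref{expand} still holds at time $t_2$ with a larger constant. The path from $\tilde x$ is then also in its first storm, as in the proof of Proposition~\ref{prop:return}.

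\emph{The end of the storm.} We have $x^*-\Pi(x)=F(d)$, where $F(d)=e^{Ds(d)}d$ and $s(d)$ is determined by $\sum_i(e^{Ds}d)_i=\varepsilon$. Since $d\ge0$,
\[
(c/k)e^{-ks(d)}\le F_k(d)\le\varepsilon .
\]
The derivative in $s$ of $\sum_i(e^{Ds}d)_i$ at $s(d)$ is $-kF_k(d)$, and $\|e^{Ds}\|\le Ce^{-ks}$. The implicit function theorem therefore gives $|\nabla s(d)|\le C$. The rows of $e^{Ds}$ and $De^{Ds}$ with index $i\ge k+1$ are $O(e^{-(k+1)s})$. Hence
\[
|\nabla F_i(d)|\le Ce^{-(k+1)s(d)}\le C\varepsilon^{1+1/k},\qquad i\ge k+1 .
\]
The same bound holds for $i=k$, because $\sum_iF_i$ is constant.

The three steps together give
\[
\limsup_{\tilde x\to x}\frac{|\Pi(\tilde x)-\Pi(x)|}{|\tilde x-x|}\le C\varepsilon^{1/k}|\log\varepsilon|^n ,
\]
which is at most $1/2$ for small $\varepsilon$. As $\Sigma_1$ is convex, $\Pi$ is a contraction.

The storms of a cycling path end in $\bigcap_j\Pi^j(\Sigma_1)$, which consists of the fixed point of $\Pi$. This proves uniqueness. By Theorem~\ref{th:osc}(b), any limit of the stationary processes is a random time shift of $x^{\mathrm{per}}$. Its law is invariant under translations, so the shift is uniform over a period. Together with tightness, this proves the convergence.
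\end{proof}

\end{document}
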